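\documentclass[12pt,floatfix]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\begin{document}

\title{A short proof of the dynamic transition in quantum adiabatic
optimization with large clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Smelyanskiy, Knysh and Morris found that, from some clause size $K$
on, the quantum adiabatic algorithm for random positive $K$-NAE SAT
and positive $1$-in-$K$ SAT meets a first-order transition once the
ratio of clauses to variables exceeds a dynamic threshold $\gamma_d$,
which lies below the static threshold $\gamma_c$. Their argument
combines a universality ansatz, the WKB and annealing approximations,
and numerical minimization. We obtain the result for all sufficiently
large $K$ from one elementary fact: the driver is small on
configurations of low energy. For the annealed potential this gives
$\gamma_d=O(2^K/K)$ and $\gamma_d=O(1/K)$ in the two models, so that
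$\gamma_d/\gamma_c\to0$. Above the same bounds, and with no
approximation, it shows that with high probability a random instance,
if satisfiable, has an exponentially small gap, and that every
monotone schedule needs exponential time to find a solution. The
constants are very large, and the numerical thresholds reported for
$K\le10$ are not rederived.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

How well a quantum computer can solve typical instances of a hard
optimization problem is still poorly understood. A standard test case
is the quantum adiabatic algorithm (QAA) \cite{Farhi} applied to a
random formula with $N$ binary variables and $\gamma N$ clauses of $K$
variables each. The algorithm slowly turns off a transverse field, and
it is expected to fail if the ground state changes abruptly on the
way.

Smelyanskiy, Knysh and Morris \cite{SKM} studied this question for
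positive $K$-NAE SAT and positive $1$-in-$K$ SAT. They reduced the
Schr\"odinger equation to an effective potential for a few macroscopic
variables (landscapes) and computed it in the annealing approximation.
Their main result is that, from some value of $K$ on, there is a
dynamic threshold $\gamma_d$ below the static threshold $\gamma_c$,
beyond which the global minimum of the potential jumps. They inferred
an exponentially small gap and an exponentially long run time. The
jump was found numerically for $K\le10$, and the inference used a
universality ansatz and a WKB tunneling trajectory.

First-order transitions were later found by replica, cavity and Monte
Carlo methods in the random energy model \cite{JKKM}, in XORSAT
\cite{JKSZ} and in Exact Cover \cite{YKS}. Rigorous results cover the
phase diagram and the gap of the quantum random energy model
\cite{MW,AW}, and the free energy of $p$-spin glasses as $p\to\infty$
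\cite{KMW}. For bounded-degree problems with clustered solutions, Yu
and Wei \cite{YW} proved that low-energy states stay frozen during the
final, weak-field part of the evolution. We know of no earlier proof
of the result of Ref.~\cite{SKM}.

Here we prove it for all sufficiently large $K$. The simplification is
that the potential never has to be minimized. It is enough to know
that the driver is small on all configurations of low energy. A whole
shell of energies is then closed to the ground state, which must
nevertheless get from one side of the shell to the other. The argument
works for the annealed potential and equally for the true Hamiltonian
of a satisfiable instance, so neither the ansatz nor WKB is needed.

Several of the tools are borrowed. Manai and Warzel \cite{MW} bounded
the transverse field on the low-energy set of the random energy model.
Decay through an energy shell is a discrete Agmon estimate, used for
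spin systems in Ref.~\cite{YNL}. The passage from a bottleneck to a
small gap is standard \cite{CB}, and Ref.~\cite{ZWW} combines a
barrier with a level crossing for specially constructed instances.
Bounding the norm of a graph by orienting its edges appears in
Ref.~\cite{Hayes}. Sources for the dynamical argument are given in
Appendix~\ref{app:time}.

Section~\ref{sec:QAA} fixes the notation. Section~\ref{sec:general}
derives the bifurcation and the small gap from an assumption on the
landscape. Section~\ref{sec:models} defines the models and states the
theorem. The assumption is verified for the annealed potential in
Sec.~\ref{sec:annealed} and for actual instances in
Sec.~\ref{sec:typical}. Appendix~\ref{app:positive} checks that
$\gamma_d>0$. Appendix~\ref{app:time} goes beyond the gap criterion of
Ref.~\cite{SKM} and bounds the success probability itself.

\section{\label{sec:QAA}The Quantum Adiabatic Algorithm}

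Let $E(z)\ge0$ be a cost function on $z\in\{0,1\}^N$, regarded also as
a diagonal operator. Let $X=\sum_j\sigma_x^j$. This is the adjacency
matrix of the hypercube, and $\|X\|=N$. The algorithm starts from the
uniform superposition $|+\rangle$ and evolves by
$i\dot\psi={\cal H}\psi$, where
\begin{equation}
{\cal H}=\tau E-(1-\tau)X=\tau H_\Gamma,\qquad
H_\Gamma=E-\Gamma X,\qquad \Gamma=\frac{1-\tau}{\tau}.
\end{equation}
At time $T$ the bits are measured. A \emph{monotone schedule} is a
continuous, piecewise $C^1$, nondecreasing function $\tau(t)$ with
$\tau(0)=0$ and $\tau(T)=1$. The usual choice is $\tau=t/T$.

Let $\lambda_0$ and $\lambda_1$ be the two lowest eigenvalues of
$H_\Gamma$. The gap of ${\cal H}$ is $\tau(\lambda_1-\lambda_0)$, and
the standard adiabatic criterion asks that $T$ be large compared with
its inverse square. For $\Gamma>0$ the Perron--Frobenius theorem gives
a unique positive normalized ground state $\phi$, which therefore
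depends continuously on $\Gamma$.

\section{\label{sec:general}Landscapes with a small driver at low energy}

Let $a>0$ be the scale of the mean energy per variable, and put
\begin{equation}
b=a/200,\qquad \theta=10^{-5}.
\end{equation}
Energies up to $5b=a/40$ per variable will be called \emph{low}.

\subsection{\label{sec:bif}Global bifurcation}

The effective potential of Ref.~\cite{SKM} has the form
\begin{equation}
f({\bf x},\Gamma)=\varepsilon({\bf x})-\Gamma\ell({\bf x}).
\label{f}
\end{equation}
Here ${\bf x}$ ranges over a compact set of macroscopic states, and
the energy $\varepsilon\ge0$ and the driver term $0\le\ell\le1$ are
continuous. A \emph{global bifurcation} is a value $\Gamma_*>0$ at
which $f$ has more than one global minimum. Suppose that some state
has $\varepsilon=0$, that some state has $\varepsilon=a$ and $\ell=1$,
and that
\begin{equation}
\ell({\bf x})\le\theta\quad\text{whenever}\quad
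\varepsilon({\bf x})\le5b.
\label{small}
\end{equation}

Let $f_-(\Gamma)$ and $f_+(\Gamma)$ be the minima of $f$ over
$\varepsilon\le b$ and over $\varepsilon\ge5b$. They are continuous,
$f_-\le0$, and
\begin{equation}
f_+(b)\ge4b>f_-(b),\qquad f_+(2a)\le-a<-2a\theta\le f_-(2a).
\end{equation}
Hence $f_+=f_-$ at some $\Gamma_*\in(b,2a)$. The remaining states have
$f\ge b-2a\theta>0$, so both minima are global. This is a global
bifurcation, with an energy jump of at least $4b$.

\subsection{\label{sec:gap}The minimum gap}

The same reasoning applies to $H_\Gamma$ itself. Let $P$ project on
the configurations with $E\le5bN$. Suppose that $\min E=0$, that
$\langle+|E|+\rangle\le aN$, and that for some $\kappa>0$ independent
of $N$
\begin{eqnarray}
&&\|PXP\|\le\theta N,\label{PXP}\\
&&|E(z)-E(z')|\le bN\quad\text{if $z,z'$ differ in at most
$\kappa N$ bits}.\label{smooth}
\end{eqnarray}
Take $N$ large and $0<\Gamma\le2a$. Using a solution as a trial state
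gives $\lambda_0\le0$.

Let $S_n$ project on the configurations within Hamming distance $n$ of
the shell $2bN\le E\le4bN$. For $n\le\kappa N$ their energies lie in
$[bN,5bN]$. Applying $S_{n-1}$ to $(E-\lambda_0)\phi=\Gamma X\phi$
gives
\begin{equation}
bN\|S_{n-1}\phi\|\le\Gamma\|S_{n-1}XS_n\phi\|
\le2a\theta N\|S_n\phi\|\le\tfrac12bN\|S_n\phi\|.
\end{equation}
Thus the ground state avoids the shell:
$\|S_0\phi\|\le2^{-\lfloor\kappa N\rfloor}$.

Let $Q$ project on $E\le3bN$. At $\Gamma=b$ we have
$\langle E\rangle_\phi\le\lambda_0+\Gamma N\le bN$, so
$\|Q\phi\|^2\ge2/3$ by Markov's inequality. At $\Gamma=2a$ the trial
state $|+\rangle$ gives $\lambda_0\le-aN$. The eigenvalue equation
then gives $aN\|Q\phi\|\le2a\|QXP\|$, so $\|Q\phi\|\le2\theta$. Hence
$\|Q\phi\|^2=1/2$ at some $\Gamma_*\in(b,2a)$.

At this point take the orthonormal vectors $\phi_-=\sqrt2\,Q\phi$ and
$\phi_+=\sqrt2\,(1-Q)\phi$. The operator $H_{\Gamma_*}-\lambda_0$
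annihilates their sum, so its matrix on their span is
\begin{equation}
\begin{pmatrix}\eta&-\eta\\-\eta&\eta\end{pmatrix},\qquad
\eta=\Gamma_*\langle\phi_+|X|\phi_-\rangle
\le2\Gamma_*N\|S_0\phi\|^2.
\end{equation}
The inequality holds because an edge of the hypercube that crosses the
level $3bN$ has both ends in the shell. By the min--max principle,
\begin{equation}
\lambda_1-\lambda_0\le2\eta\le8aN\,4^{-\lfloor\kappa N\rfloor}.
\label{gap}
\end{equation}
If $E$ is invariant under flipping all bits, so are $\phi_\pm$. The
small gap therefore occurs in the symmetry sector in which the
algorithm runs.

The transition is of first order. Let $\phi'$ be the ground state at
any other $\Gamma>0$. Adding the variational inequalities for
$H_\Gamma/\Gamma$ and $H_{\Gamma_*}/\Gamma_*$ gives
\begin{equation}
\left(\Gamma^{-1}-\Gamma_*^{-1}\right)
\left(\langle E\rangle_{\phi'}-\langle E\rangle_{\phi_\pm}\right)
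\le\eta/\Gamma_*.
\label{jump}
\end{equation}
Since the shell is avoided, $\langle E\rangle_{\phi_-}\le2bN+o(1)$ and
$\langle E\rangle_{\phi_+}\ge4bN-o(1)$. For small $c>0$ it follows
that $\langle E\rangle_{\phi'}\le2bN+o(1)$ when
$\Gamma\le\Gamma_*-e^{-cN}$, and
$\langle E\rangle_{\phi'}\ge4bN-o(1)$ when
$\Gamma\ge\Gamma_*+e^{-cN}$.

\section{\label{sec:models}The Models}

An instance consists of $M=\lfloor\gamma N\rfloor$ independent
clauses, each a uniformly random set of $K\ge3$ variables. In positive
$K$-NAE SAT a clause is violated when all its bits are equal. In
positive $1$-in-$K$ SAT it is violated unless exactly one bit is $1$.
The cost $E(z)$ is the number of violated clauses. We write $p$ for
the probability that a uniformly random $z$ violates a given clause,
and introduce a reference density $\gamma_s$:
\begin{equation}
\begin{array}{lll}
p=2^{1-K},&\quad\gamma_s=2^{K-2}&\quad(K\text{-NAE SAT}),\\
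p=1-K2^{-K},&\quad\gamma_s=(\ln K)/K&\quad(1\text{-in-}K\text{ SAT}).
\end{array}
\end{equation}
We set $a=p\gamma$, so that $\langle+|E|+\rangle=pM\le aN$. ``With
high probability'' refers to $N\to\infty$ at fixed $K$ and $\gamma$.

Following Ref.~\cite{SKM}, the static threshold $\gamma_c$ is the
density at which the annealed entropy of solutions vanishes. The
dynamic threshold $\gamma_d$ is the least density beyond which the
annealed potential, written out in Sec.~\ref{sec:annealed}, always has
a global bifurcation.

\medskip\noindent
\textbf{Theorem.} \emph{Let $C=10^{13}$, and consider either model
with $K\ge C$.}
\begin{itemize}
\item[(A)] \emph{We have $0<\gamma_d\le C/(Kp)$ and
$\gamma_c\ge\gamma_s$. In particular $\gamma_d<\gamma_c$ for all
sufficiently large $K$, and $\gamma_d/\gamma_c\to0$ as $K\to\infty$.}
\end{itemize}
\emph{Moreover, for each $\gamma\ge C/(Kp)$ there is $c>0$ such that
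the following hold with high probability.}
\begin{itemize}
\item[(B)] \emph{If the instance is satisfiable, then
$\lambda_1-\lambda_0\le e^{-cN}$ at some $\Gamma_*\in(a/200,2a)$, and
the mean cost in the ground state changes by at least $aN/200$ between
$\Gamma_*-e^{-cN}$ and $\Gamma_*+e^{-cN}$.}
\item[(C)] \emph{For every $T$ and every monotone schedule, the
algorithm returns an assignment with $E\le aN/200$ with probability at
most $(1+T)^2e^{-cN}$.}
\end{itemize}

Part (A) is the threshold statement of Ref.~\cite{SKM}. Parts (B) and
(C) are the consequences drawn there, now for the true Hamiltonian.
They are not vacuous: for large $K$ and $\gamma<\gamma_s$ the instance
is satisfiable with high probability. This is due to Achlioptas and
Moore \cite{AM} for $K$-NAE SAT, and is Theorem~2 of Boufkhad and
Dubois \cite{BD} for $1$-in-$K$ SAT. Neither result is used in the
proof.

For the rest of the proof, except in Appendix~\ref{app:positive}, the
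estimates on the driver assume $K\ge C$ and $\gamma\ge C/(Kp)$, that
is, $Ka\ge C$.

\section{\label{sec:annealed}Landscapes: The Annealed Potential}

A macroscopic state consists of the fractions $\rho_0$ and
$\rho_1=1-\rho_0$ of zero and unit bits, and the numbers $NM_m$ of
clauses with $m$ unit bits, where $\sum_mM_m=\gamma$. The energy is
$\varepsilon=M_0+M_K$ for $K$-NAE SAT and $\varepsilon=\gamma-M_1$ for
$1$-in-$K$ SAT. The annealed potential is (\ref{f}) with
\begin{equation}
\ell=2\sqrt{\rho_0\rho_1}\,e^{-J},\qquad
J=\frac12\sum_{m=0}^{K-1}\left(\sqrt{\frac{(K-m)M_m}{\rho_0}}
-\sqrt{\frac{(m+1)M_{m+1}}{\rho_1}}\right)^2,
\label{ell}
\end{equation}
extended continuously by $\ell=0$ when $\rho_0\rho_1=0$. Expanding the
squares gives the expression in Ref.~\cite{SKM}, up to the immaterial
sign of the magnetization $q=\rho_0-\rho_1$.

Equation (\ref{ell}) is a definition as far as (A) is concerned, but
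its origin is easy to see. By detailed balance, $\ell$ is the sum over
single-flip moves of the geometric mean of the forward and backward
probabilities. In the annealed ensemble a given bit lies in a Poisson
number of clauses with $m$ other unit bits. The mean is
$(K-m)M_m/\rho_0$ for a zero bit and $(m+1)M_{m+1}/\rho_1$ for a unit
bit. For two Poisson laws with means $x$ and $y$, the geometric means
of the probabilities sum to $\exp[-(\sqrt x-\sqrt y)^2/2]$.

The state $\rho_1=1/2$, $M_m=\gamma2^{-K}\binom Km$ has
$\varepsilon=a$ and $\ell=1$, and any state with $M_1=\gamma$ has
$\varepsilon=0$. So only (\ref{small}) has to be checked. Let
$\varepsilon\le a/40$ and $\rho_0\rho_1>0$.

\subsection{Positive $K$-NAE SAT}

By symmetry assume $\rho_1\le1/2$, and put $g_m^2=M_m/\binom Km$ with
$g_m\ge0$. Since
$(K-m)\binom Km=(m+1)\binom K{m+1}=K\binom{K-1}m$, the $m$th term of
$J$ alone gives
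\begin{equation}
g_{m+1}\le g_m+\sqrt{J/K}\,\binom{K-1}{m}^{-1/2}.
\end{equation}
The sum of the last factor over $m$ is at most
$2+4(K-1)^{-1/2}+K\binom{K-1}3^{-1/2}\le3$. Also
$\sum_m\binom Kmg_m^2=\gamma$, so some $g_m^2$ is at least
$\gamma2^{-K}=a/2$, whereas $g_0^2\le a/40$. Hence
$3\sqrt{J/K}\ge\sqrt a/2$, and $\ell\le e^{-Ka/36}\le\theta$.

\subsection{Positive $1$-in-$K$ SAT}

If $\rho_1\le1/K$, then $\ell\le2/\sqrt K\le\theta$. Otherwise we use
$M_1\ge39\gamma/40$ and $M_2\le\gamma/40$ in the term $m=1$:
\begin{equation}
\sqrt{2J}\ge\sqrt{39(K-1)\gamma/40}-\sqrt{K\gamma/20}
\ge\tfrac12\sqrt{K\gamma}.
\end{equation}
Hence $\ell\le e^{-Ka/8}\le\theta$.

\subsection{The two thresholds}

Section~\ref{sec:bif} now gives $\gamma_d\le C/(Kp)$ in both models.
The annealed entropy of solutions is the maximum over $\rho_1$ of
$-\rho_0\ln\rho_0-\rho_1\ln\rho_1+\gamma\ln\pi$, where $\pi$ is the
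probability that a random clause is satisfied. For $K$-NAE SAT take
$\rho_1=1/2$, where $\pi=1-2^{1-K}$. For $1$-in-$K$ SAT take
$\rho_1=1/K$, where $\pi=(1-1/K)^{K-1}\ge1/e$. In both cases the
entropy is positive for $\gamma\le\gamma_s$, so $\gamma_c\ge\gamma_s$.
Together with Appendix~\ref{app:positive} this proves (A).

\section{\label{sec:typical}Landscapes: Typical Instances}

We now show that (\ref{PXP}) and (\ref{smooth}) hold with high
probability. By Sec.~\ref{sec:gap} this proves (B).

Let $d_j$ be the number of clauses containing variable $j$. Then
$\sum_jd_j^2$ equals $KM$ plus twice the sum of the intersection sizes
of all pairs of clauses. These sizes are pairwise independent, with
mean and variance $O(1/N)$. By Chebyshev's inequality, with high
probability
\begin{equation}
\sum_jd_j^2\le LN
\label{degrees}
\end{equation}
for a constant $L=L(K,\gamma)$. By the Cauchy--Schwarz inequality,
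flipping $n$ bits changes $E$ by at most $\sqrt{nLN}$. This gives
(\ref{smooth}) with $\kappa=b^2/L$.

For (\ref{PXP}) we assign each edge between two low configurations to
one of its ends, so that no configuration receives many edges. Let
$z^j$ be $z$ with bit $j$ flipped, and let $v_j(z)$ count the violated
clauses containing $j$. Call $j$ a \emph{minority index} of $z$ if at
least $(N-1)/2$ bits of $z$ differ from $z_j$. Every $j$ is a minority
index of $z$ or of $z^j$. Put $\delta=10^{-11}$, so that $\delta K$
and $\delta Ka$ are at least $100$.

Fix $z$ and a set $I$ of $\lceil\delta N\rceil$ indices. For one
random clause let $h$ be the indicator that $z$ violates it, and let
$n$ be the number of its variables in $I$. In single-clause averages
we may draw the $K$ variables independently, with an error $o(1)$ that
is uniform in $z$ and $I$.

For $1$-in-$K$ SAT we then have $\mathbb E\,h\ge1/2$ and
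$\mathbb E\,2^n=(1+\delta)^K$. For $K$-NAE SAT we have
$\mathbb E\,h\ge\rho^K$ and $\mathbb E\,h2^n\le2(\rho+\delta)^K$,
where $\rho\ge1/2$ is the frequency of the commoner bit of $z$. In
both cases
\begin{equation}
\mathbb E\,[2^n\mid h=1]\le2(1+2\delta)^K+o(1)\le2^{4\delta K}.
\end{equation}
Thus $\mathbb E\,2^{h(n-4\delta K)}\le1$. Multiplying over the clauses
and applying Markov's inequality, we find that
\begin{equation}
\sum_{j\in I}v_j(z)\le4\delta KE(z)+2N
\label{upper}
\end{equation}
except with probability at most $4^{-N}$.

Suppose next that $I$ consists of minority indices of $z$. Let $w$ be
the contribution of one clause to $\sum_{j\in I}[v_j(z)+v_j(z^j)]$.
For $1$-in-$K$ SAT, $w\ge n$, because flipping any bit of a satisfied
clause violates it. For $K$-NAE SAT, $w\ge1$ if the clause consists of
some $j\in I$ and $K-1$ bits opposite to $z_j$, which has probability
at least $\delta Kp-o(1)$. In both cases
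$\mathbb E\,2^{-w}\le e^{-\delta Kp/2}+o(1)$. For large $N$ the
product over the clauses is at most $2^{-\delta KaN/2}$, so
\begin{equation}
\sum_{j\in I}\left[v_j(z)+v_j(z^j)\right]\ge\tfrac12\delta KaN-2N
\label{lower}
\end{equation}
except with probability at most $4^{-N}$.

There are $o(4^N)$ pairs $(z,I)$, so with high probability there are
no exceptions at all. Let $E(z)\le aN/40$. By (\ref{upper}), fewer
than $\delta N$ indices have $v_j(z)>Ka/8$. By (\ref{lower}), fewer
than $\delta N$ minority indices have $v_j(z)+v_j(z^j)\le Ka/4$.

Assign an edge $\{z,z^j\}$ between low configurations to an end at
which $v_j>Ka/8$, if there is one. Otherwise assign it to an end at
which $j$ is a minority index. Each configuration receives at most
$2\delta N$ edges. Hence $PXP=B+B^T$, where $B$ is a $0$--$1$ matrix
with row sums at most $2\delta N$ and column sums at most $N$. The
norm of a matrix with nonnegative entries is at most the geometric
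mean of its largest row and column sums. Therefore
$\|PXP\|\le2\sqrt{2\delta}\,N\le\theta N$.

\section{\label{sec:conclusion}Conclusion}

For large clauses the dynamic transition has a simple cause. Once $K$
and $Ka$ are large, the driver gains almost nothing at low energy,
while it gains $\Gamma N$ in the uniform state. In a satisfiable
instance the ground state must then jump across an empty shell of
energies. No information about the clustering of solutions is needed.

The method is crude in its constants. In particular, for $1$-in-$K$
SAT our bounds separate $\gamma_d$ from $\gamma_c$ only when $\ln K$
exceeds about $C$. We have not verified the numerical values in
Ref.~\cite{SKM}, including the onset at $K=4$ for $1$-in-$K$ SAT and
at $K=6$ for $K$-NAE SAT and the refinements computed on the core of
the graph. The tabulated values, roughly $3/K$ and
$3.8\cdot2^{K-1}/K$, do depend on $K$ in the same way as our bounds.
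We make no claim about the run time below the density $C/(Kp)$.

\appendix

\section{\label{app:positive}Absence of a bifurcation at small density}

Fix $K$ and let $\gamma$ be small. Write $M_m=\gamma\omega_m^2$, where
$\omega$ is a unit vector with nonnegative entries. Then
$\varepsilon=\gamma\langle\omega,\Pi\omega\rangle$, where $\Pi$
projects on the violating values of $m$. Also
$J=\gamma\langle\omega,D_q\omega\rangle$, where $D_q$ is tridiagonal,
has negative entries next to the diagonal, and is smooth in
$q\in(-1,1)$.

A state with $\varepsilon=0$ and $q=0$ has $\ell=1-O(\gamma)$. So for
every $\Gamma>0$ each global minimum has $\ell\ge1-O(\gamma)$, and
hence $q^2=O(\gamma)$. Now $-\ell=\min_{y>0}y(\ln y-1-\ln\ell)$, with
the minimum at $y=\ell$. Minimizing $f/\Gamma$ is thus the same as
minimizing
\begin{equation}
\gamma\langle\omega,(\Pi/\Gamma+yD_q)\omega\rangle
+y\left[\ln y-1-\tfrac12\ln(1-q^2)\right],
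\label{convex}
\end{equation}
and $(y,q)$ may be confined to a small fixed disc around $(1,0)$.

For given $(y,q)$ the optimal $\omega$ is unique by the
Perron--Frobenius theorem. The spectral gap of $\Pi/\Gamma+yD_q$ is
bounded below uniformly in $\Gamma$ and on the disc. Indeed, it is
positive and continuous for $0\le1/\Gamma<\infty$. As
$1/\Gamma\to\infty$, the eigenvalues that stay bounded converge
uniformly to those of the block of $yD_q$ on the satisfying values of
$m$, and this block is again irreducible.

By second-order perturbation theory, the lowest eigenvalue therefore
has a uniformly bounded Hessian in $(y,q)$. The second term of
(\ref{convex}) has unit Hessian at $(1,0)$. For small $\gamma$ the sum
is strictly convex on the disc, and the global minimum is unique for
every $\Gamma$. Hence $\gamma_d>0$.

\section{\label{app:time}Run time for an arbitrary monotone schedule}

A small gap does not by itself exclude a successful nonadiabatic run,
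so we prove (C) directly. While the field is strong, the state stays
away from low energies. Afterwards it can enter them only with too
much energy, which the driver is too small to remove. This resembles
the metastability found in mean-field models \cite{BS}. The idea of
controlling energy tails by the total variation of the Hamiltonian, at
any speed, is that of Ref.~\cite{YW}. The commutator estimates are
standard for bounded degrees \cite{AKL}; we first extend them to our
instances. We assume (\ref{PXP}), (\ref{smooth}) and (\ref{degrees}).
Implied constants may depend on $K$ and $\gamma$, but not on $N$ or
the schedule.

\subsection{Exponential weights}

A \emph{term} is one of the $N$ operators $\sigma_x^j$ or one of the
$M$ labeled clause projectors whose sum is $E$. A \emph{chain} is a
sequence of terms in which each term after the first shares a variable
with an earlier one. Let $Z_n$ count the chains of $n+1$ terms. A
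nested commutator of $n+1$ factors, each equal to $E$ or $X$, has norm
at most $2^nZ_n$.

A chain of $n$ terms can be extended by at most $Kn$ spin operators,
by at most $n$ clauses already used, and on average by at most
$\gamma K^2n$ new clauses. Hence $\mathbb EZ_n\le D^{n+1}n!\,N$ with
$D=K+1+\gamma K^2$. For two sequences with no common clause, the
events of being a chain are independent. Two chains with a common
clause form a single chain after the second is reordered. So
${\rm Var}\,Z_n\le(n+1)!\,\mathbb EZ_{2n+1}$, which is $O(N)$ for
fixed $n$. The probability that $Z_n>(2D)^{n+1}n!\,N$ therefore tends
to zero for each $n$, and by Markov's inequality it never exceeds
$2^{-n-1}$. By dominated convergence, with high probability
$Z_n\le(2D)^{n+1}n!\,N$ for all $n$.

Say that an operator has \emph{size $u$} if it is a real combination
of $E$, $X$ and the scalar $N$ with coefficients $O(u)$. If $A,B,F$
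have size $u$ and $u$ is small, the commutator series gives
\begin{equation}
\|e^Ae^BFe^{-B}e^{-A}-F\|
\le N\sum_{m+n\ge1}\binom{m+n}{m}O(u)^{m+n+1}=O(u^2N).
\end{equation}
This has two consequences. If $A(s)$ and $A'(s)$ have size $u$, then
Duhamel's formula gives
\begin{equation}
\frac{d}{ds}e^A=(A'+R)e^A,\qquad\|R\|=O(u^2N).
\label{duhamel}
\end{equation}
Also, $G(s)=e^{s(A+B)}e^{-sB}e^{-sA}$ satisfies
$G'=G\,(e^{sA}e^{sB}Ae^{-sB}e^{-sA}-A)$. So
\begin{equation}
e^{A+B}=G(1)\,e^Ae^B,\qquad\|G(1)^{\pm1}\|\le e^{O(u^2N)}.
\label{split}
\end{equation}

Let $S$ project on a set of configurations with $e_0N\le E\le4bN$. For
$n\le\kappa N$ we have $X^nS=(PXP)^nS$, of norm at most
$(\theta N)^n$. For $|\beta|\le\kappa/(2e)$ the terms $n>\kappa N$ of
the series for $e^{\beta X}$ have total norm at most $1$. Hence
$\|e^{\beta X}S\|\le2e^{\theta|\beta|N}$. By (\ref{split}), if
$\alpha\ge0$ and $\alpha,\beta=O(u)$, then
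\begin{equation}
\|e^{\beta X-\alpha E}S\|\le
2\exp\left[\left(\theta|\beta|-\alpha e_0+O(u^2)\right)N\right].
\label{weight}
\end{equation}
We use this for $S=Q$ with $e_0=0$, and for $S=S_0$ with $e_0=2b$.
From now on $u$ is a sufficiently small constant, $N$ is large, and
$t_1$ is a time at which $\Gamma=10a$.

\subsection{Strong field}

Put $n_j=(1-\sigma_x^j)/2$. For a clause projector $h$, let $\Pi_h$ be
the product of $1-n_j$ over its variables. Then $\|h\Pi_h\|^2=p$, so
$\|h\chi\|^2\le2p\|\chi\|^2+2\|(1-\Pi_h)\chi\|^2$ for every vector
$\chi$. Moreover $1-\Pi_h$ is at most the sum of $n_j$ over the
clause. We sum over the clauses and use
$2d_j\le2\Lambda+d_j^2/(2\Lambda)$ with $\Lambda=\max(10a,L/a)$:
\begin{equation}
E\le2aN+2\sum_jd_jn_j\le3aN+\Lambda(N-X).
\label{opineq}
\end{equation}

Let $r=\Lambda/(\Lambda+\Gamma)$, which is nondecreasing in time and
starts at $0$. The operator
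\begin{equation}
W=rE+(1-r)\Lambda(N-X)=r(H_\Gamma+\Gamma N)
\end{equation}
commutes with ${\cal H}$, and $\partial_rW\le3aN$ by (\ref{opineq}).
So (\ref{duhamel}) gives
$\frac{d}{dt}\ln\|e^{uW}\psi\|\le\dot r\,(3a+O(u))uN$. This norm is
initially $1$. At time $t_1$ we have $1/2\le r\le1$, and
(\ref{weight}) yields
\begin{equation}
\|Q\psi(t_1)\|\le\|e^{-uW}Q\|\,\|e^{uW}\psi\|
\le2e^{(-5a(1-\theta)+3a+O(u))uN}\le e^{-auN}.
\label{strong}
\end{equation}

\subsection{Weak field}

For $t\ge t_1$ we have $\theta\Gamma\le b/50$. Put
$\xi=e^{-uH_\Gamma}Q\psi$. By (\ref{weight}) and (\ref{strong}),
$\|\xi(t_1)\|\le e^{-2buN}$. By (\ref{duhamel}),
\begin{equation}
\dot\xi=-i{\cal H}\xi+\dot\Gamma(uX+R)\xi
+ie^{-uH_\Gamma}[{\cal H},Q]\psi.
\end{equation}
The commutator has norm at most $N$, and its range lies in the shell
$S_0$. By (\ref{weight}) the last term has norm at most $e^{-1.9buN}$.

Whenever $\|\xi\|\ge e^{-2buN}$, we apply Jensen's inequality in the
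state $\xi/\|\xi\|$, and then (\ref{split}) and (\ref{weight}) at size
$\sqrt u$:
\begin{equation}
e^{-\sqrt u\,\langle X\rangle}
\le\frac{\|e^{-\sqrt u\,X}e^{-uH_\Gamma}Q\|}{\|\xi\|}
\le2e^{(\theta\sqrt u+O(u))N}.
\end{equation}
Thus $-\langle X\rangle\le2\theta N$. Since $\dot\Gamma\le0$, at such
times
\begin{equation}
\frac{d}{dt}\|\xi\|\le3\theta uN|\dot\Gamma|\,\|\xi\|+e^{-1.9buN}.
\end{equation}
We integrate from the last time at which $\|\xi\|\le e^{-2buN}$.
Monotonicity gives $3\theta\int|\dot\Gamma|\,dt\le30a\theta=0.06\,b$,
and therefore $\|\xi(T)\|\le(1+T)e^{-1.8buN}$.

At time $T$ we have $\xi=e^{-uE}Q\psi$. The probability of measuring
an assignment with $E\le bN$ is thus at most
\begin{equation}
e^{2buN}\|\xi(T)\|^2\le(1+T)^2e^{-1.6buN},
\end{equation}
which proves (C).

\end{document}
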